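# CYCLES OF THE SEMISMOOTH NEWTON METHOD FOR LAVRENTIEV-REGULARIZED BOUNDARY CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tröltzsch and Yousept regularize state-constrained Neumann control problems by a source representation with a Lavrentiev parameter $\lambda$ and a Tikhonov parameter $\varepsilon$. They solve the regularized problem by an undamped semismooth Newton method. We determine the possible cycle lengths of this method for the operator $-\Delta+1$ on any smooth bounded domain in dimension $N\ge2$, when $\lambda$ and $\lambda^2/\varepsilon$ are small. For every $m\ge3$ we construct smooth bounds, independent of the parameters, for which the method has a cycle of length $m$ and does not converge from its standard initialization. This holds for every smooth desired state once $\lambda$ and $\lambda^2/\varepsilon$ are small enough. Cycles of length two occur for some data if and only if an explicit spectral inequality holds. The asymptotic threshold is $\varepsilon/\lambda=\alpha/(4+2\sqrt2)$, where $\alpha$ is the control cost. For $\varepsilon=\sigma_0\lambda^{1+\sigma_1}$ with $\sigma_1>0$ and small $\lambda$, such cycles exist even for the desired state $0$ and the bounds $\pm1$.

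**Key words.** Boundary control, state constraints, source representation, Lavrentiev regularization, semismooth Newton method, cycling, harmonic Bergman projection.

**AMS subject classifications.** 49M15, 49J20, 65K15.

## 1. Introduction

This paper is concerned with the limits of a Newton method for the problem

$$(P)\qquad \text{minimize }\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Gamma)}$$

subject to

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\qquad y_a\le y\le y_b\ \text{ a.e. in }\Omega .$$

Let $S:L^2(\Gamma)\to L^2(\Omega)$ map $u$ to $y$, and put $K=SS^\star$. Tröltzsch and Yousept [16] substitute $u=S^\star v$ and replace $(P)$ by

$$(P_\lambda)\qquad \begin{cases}\text{minimize }\ \frac12\|Kv-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|S^\star v\|^2_{L^2(\Gamma)}+\frac\varepsilon2\|v\|^2_{L^2(\Omega)}\\ \text{subject to }\ y_a\le\lambda v+Kv\le y_b\ \text{ a.e. in }\Omega.\end{cases}$$

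For $N=2$ and under a Slater condition, they prove that the optimal controls converge as $\lambda\to0$ if

$$\varepsilon=\sigma_0\lambda^{1+\sigma_1},\qquad \sigma_0>0,\quad 0\le\sigma_1<1.\tag{1.1}$$

Higher dimensions are treated in [17]. They solve $(P_\lambda)$ by an undamped semismooth Newton method [16, Algorithm 4.1], started at zero. It terminated in all their reported tests, which use $\varepsilon=\lambda^{3/2}$.

Since (1.1) leaves much freedom, one may hope that some choice of $\varepsilon$ guarantees this behavior. We show that no choice does. We also show that the exponent $\sigma_1$, on which the convergence theorem is indifferent, matters for the algorithm.

Local superlinear convergence of such methods goes back to [8], and mesh independence for Lavrentiev-regularized distributed control is proved in [9]. Global convergence is known under M-matrix conditions [8] or for large control costs [5, 12].

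In finite dimensions, Ben Gharbia and Gilbert constructed cycles for complementarity problems with a P-matrix [3] and showed that these cannot have length two [4]. A symmetric positive definite example is given in [7]. For control-constrained problems, Wachsmuth [18] reports numerical divergence, and globalized methods are developed in [10, 18]. Growth of iteration counts under mesh refinement is studied in [14]. We know of no earlier example in which a state-constrained control problem is held fixed and the Newton method fails for all small regularization parameters.

We prove three results. They hold for $-\Delta+1$ on every smooth bounded domain in $\mathbb R^N$, $N\ge2$.

1. For every $m\ge3$ there are smooth bounds, admitting a Slater point, with the following property. For every smooth $y_d$ and every $\alpha$, the method has a cycle of length $m$ and fails from the standard initialization as soon as $\lambda+\lambda^2/\varepsilon$ is small. The failure can also be produced by rewriting a constraint $y\le c$, $c\ge0$, without changing the admissible set of $(P)$. For this variant we assume that $y_a<0$, that $\varepsilon$ is small too, and that the unconstrained optimal state exceeds $c$ on $\Gamma$ (Theorem 4.1, Corollary 4.1).

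2. Cycles of length two need both bounds. For fixed parameters, they occur for some data exactly when an eigenvalue of $K$ satisfies an explicit inequality. As $\lambda\to0$ and $\lambda^2/\varepsilon\to0$, the threshold becomes $\varepsilon/\lambda=\alpha/(4+2\sqrt2)$, with cycles below it (Theorem 5.1, Corollary 5.1).

3. Under (1.1) with any $\sigma_1>0$, the problem with $y_d=0$ and $-1\le y\le1$ has a cycle of length two for all small $\lambda$ (Theorem 5.2).

The proofs rest on the fact that the active sets are determined by a solution of the homogeneous state equation. At low frequencies, a Newton step is close to a least-squares fit of the bound by such a solution, and Runge approximation lets us prescribe the outcome of these fits. At frequencies near $\lambda^{-1/3}$, the source representation amplifies and reverses perturbations if $\varepsilon\ll\lambda$. This causes the cycles of length two, which have no counterpart for the Moreau–Yosida penalty [11].

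The scope of the results is limited as follows. The upper bound in result 1 oscillates rapidly, and we do not quantify how small $\lambda$ must be. The data in result 2 depend on the parameters. The cycle in result 3 is reached from a nonstandard initialization, and we do not claim that it attracts. The experiments in [16] use the unit square, which our assumptions exclude.

Section 2 collects the analytic tools, and Section 3 reduces the algorithm to an iteration for a single function. Section 4 treats cycles of length at least three, and Section 5 those of length two.

## 2. General assumptions and notation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$, and let $A=-\Delta+1$. The parameters $\alpha,\lambda,\varepsilon$ are positive. By *data* we mean $y_d\in L^2(\Omega)$ and $y_a,y_b\in C(\bar\Omega)$ with $y_a<y_b$. A Slater point is a control whose state is continuous and lies strictly between the bounds on $\bar\Omega$.

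We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. For $s\in\mathbb N_0$, the norm of $H^s(\Omega)$ is $\|\cdot\|_s$. We set

$$\mathcal H=\{h\in L^2(\Omega):Ah=0\},\qquad \mathcal H^s=\mathcal H\cap H^s(\Omega),\qquad \mathcal H^\infty=\mathcal H\cap C^\infty(\bar\Omega),$$

and denote the orthogonal projection onto $\mathcal H$ by $\Pi$. Further,

$$\Omega_\tau=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>\tau\},\qquad L_\tau=\Omega\setminus\Omega_\tau .$$

We fix $\tau_0\in(0,1)$ such that the domains $\Omega_\tau$, $0\le\tau\le\tau_0$, form a smooth family.

### 2.1. Standard results

Functions in $\mathcal H$ are real analytic. The derivatives of two smooth functions agree almost everywhere on the set where the functions agree. Hence

$$\{h=r\}\ \text{ is a null set if } h\in\mathcal H,\ r\in C^\infty(\Omega)\text{ and }Ar\ne0\text{ a.e.}\tag{2.1}$$

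The same holds on open subsets of $\Omega$. For orthonormal vectors $\nu,\nu'$ and real $n\ge1$, the real and imaginary parts of the Calderón-type exponential

$$E_n(x)=\exp\big((n\nu+i\sqrt{n^2-1}\,\nu')\cdot x\big)\tag{2.2}$$

belong to $\mathcal H^\infty$.

We use elliptic regularity and the trace theorem as in [13]. Part (ii) of the next lemma adapts a device of Bell [2], and part (iv) is a Runge-type statement.

**Lemma 2.1.** *Let $s\in\mathbb N_0$.*

*(i) The projection $\Pi$ is bounded on $H^s(\Omega)$. Moreover, $\ker K=\mathcal H^\perp$, and $K:\mathcal H^s\to\mathcal H^{s+3}$ is an isomorphism.*

*(ii) For each $f\in H^s(\Omega)$ there is $F\in H^s_0(\Omega)$ with $\Pi F=\Pi f$ and $\|F\|_s\le C\|f\|_s$.*

*(iii) For $0<\tau\le\tau_0$, with $C$ independent of $\tau$,*

$$\|\Pi(\chi_{\Omega_\tau}f)\|_s\le C\tau^{-s}\|f\|,\qquad \|\Pi(\chi_{L_\tau}f)\|_s\le C\tau\|f\|_{s+1}.\tag{2.3}$$

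*(iv) For each ball $U\Subset\Omega$, the set $\Pi C_c^\infty(U)$ is dense in $\mathcal H^s$.*

*Proof.* (i) We have $\mathcal H^\perp=AH_0^2(\Omega)$. Thus $\Pi f=f-Aw$, where $w\in H_0^2(\Omega)$ solves $A^2w=Af$, and elliptic regularity gives the boundedness of $\Pi$.

Next, $S^\star v=w|_\Gamma$, where $Aw=v$ and $\partial_nw=0$. Hence $\ker K=\ker S^\star=AH_0^2(\Omega)$, and $K$ maps $H^s(\Omega)$ boundedly into $\mathcal H^{s+3}$. Given $h\in\mathcal H^{s+3}$, choose $w\in H^{s+2}(\Omega)$ with $w=\partial_nh$ and $\partial_nw=0$ on $\Gamma$. Then $K\Pi Aw=h$.

(ii) We prove slightly more. Let $0\le t\le\tau_0$, $f\in H^s(\Omega_t)$ and $g\in H^{s+1/2}(\partial\Omega_t)$. On $\partial\Omega_t$ impose

$$\zeta=0,\qquad\partial_n\zeta=-g,\qquad \partial_n^i(f+A\zeta)=0\quad(0\le i<s).$$

In normal coordinates, $A+\partial_n^2$ contains at most one normal derivative. These conditions therefore determine the traces $\partial_n^{i+2}\zeta\in H^{s-i-1/2}(\partial\Omega_t)$ recursively. The trace theorem provides $\zeta\in H^{s+2}(\Omega_t)$ with these traces, and

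$$F=f+A\zeta\in H_0^s(\Omega_t),\qquad\|F\|_{H^s(\Omega_t)}\le C\big(\|f\|_{H^s(\Omega_t)}+\|g\|_{H^{s+1/2}(\partial\Omega_t)}\big)$$

uniformly in $t$. For $t=0$ and $g=0$ we have $\zeta\in H^2_0(\Omega)$, so $\Pi F=\Pi f$.

(iii) Let $\varrho_\tau$ be the standard radial mollifier of radius $\tau/2$. The mean value property for $A$ gives $\varrho_\tau*h=c_\tau h$ on $\Omega_\tau$ for all $h\in\mathcal H$, with a constant $c_\tau\ge1$. Therefore

$$\Pi(\chi_{\Omega_\tau}f)=c_\tau^{-1}\Pi\big(\varrho_\tau*(\chi_{\Omega_\tau}f)\big),$$

and the first estimate follows from (i).

For $t>0$, let $f_t\in\mathcal H$ represent the functional $h\mapsto\int_{\partial\Omega_t}fh$. Apply the construction in (ii) with interior datum $0$ and boundary datum $f|_{\partial\Omega_t}$, and extend $F$ by zero. Green's formula gives $f_t=\Pi F$, so $\|f_t\|_s\le C\|f\|_{s+1}$. By the coarea formula, $\Pi(\chi_{L_\tau}f)=\int_0^\tau f_t\,dt$, which gives the second estimate.

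(iv) Suppose that $\ell\in(\mathcal H^s)'$ vanishes on $\Pi C_c^\infty(U)$. Since $\Pi A=0$ on $C_c^\infty(\Omega)$, the distribution $\ell\circ\Pi$ is annihilated by $A$ and hence is analytic. It vanishes on $U$, and so on $\Omega$. Thus $\ell$ vanishes on $\Pi H_0^s(\Omega)$, which equals $\mathcal H^s$ by (ii). ∎

By (2.3), the operator $\Pi\chi_{\Omega_\tau}:L^2(\Omega)\to H^s(\Omega)$ is compact for every $s$. Taking adjoints, $\chi_{\Omega_\tau}\Pi$ is compact on $L^2(\Omega)$.

## 3. Semismooth Newton algorithm

We abbreviate

$$\delta=\frac{\lambda^2}{\varepsilon},\qquad \rho=\frac{\alpha\lambda}{\varepsilon}.$$

The following is [16, Algorithm 4.1], with the boundary value problems expressed through $K$ and with $\mu=\mu_b-\mu_a$.

**Algorithm 3.1.** *Choose $y^0,q^0\in L^2(\Omega)$. The standard initialization is $y^0=q^0=0$. Write $\varphi^l=y^l-(\lambda/\varepsilon)q^l$, and repeat the following steps for $l=0,1,\dots$*

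*(i) Put $\mathcal A_a=\{\varphi^l<y_a\}$, $\mathcal A_b=\{\varphi^l>y_b\}$ and $\mathcal I=\Omega\setminus(\mathcal A_a\cup\mathcal A_b)$.*

*(ii) Determine $v,\mu,y^{l+1},q^{l+1}$ from*

$$y^{l+1}=Kv,\qquad q^{l+1}=K(\alpha v+y^{l+1}-y_d+\mu),\qquad\varepsilon v+q^{l+1}+\lambda\mu=0,\tag{3.1}$$

$$\delta\mu=\chi_{\mathcal A_a}(\varphi^{l+1}-y_a)+\chi_{\mathcal A_b}(\varphi^{l+1}-y_b).\tag{3.2}$$

*The new control is $S^\star v$.*

*(iii) Stop if $\varphi^{l+1}$ has the same active sets as $\varphi^l$.*

We define

$$T=\delta(K^2+\alpha K+\varepsilon)(\lambda+K)^{-2},\qquad B=T-I,\qquad d=\delta K(\lambda+K)^{-1}y_d .$$

The operator $T$ is self-adjoint and coercive. The operator $B$ is compact, vanishes on $\mathcal H^\perp$, and acts on the eigenspace of $K$ with eigenvalue $k$ as multiplication by

$$B(k)=\frac{k\,[(\rho-2)\lambda-(1-\delta)k]}{(\lambda+k)^2}.\tag{3.3}$$

**Lemma 3.1.** *Let $\varphi\in L^2(\Omega)$, with the sets $\mathcal A_a,\mathcal A_b,\mathcal I$ formed as in step (i). The system*

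$$\varphi'=d-Bz,\qquad z=\chi_{\mathcal A_a}y_a+\chi_{\mathcal A_b}y_b+\chi_{\mathcal I}\varphi'\tag{3.4}$$

*has a unique solution $\varphi'=\mathcal N(\varphi)$, and the iterates satisfy $\varphi^{l+1}=\mathcal N(\varphi^l)$. The operators $(I+B\chi_{\mathcal I})^{-1}$ are bounded uniformly in $\mathcal I$, and the range of $\mathcal N$ is relatively compact in $\mathcal H$. The map $\mathcal N$ is continuous at every $\varphi$ for which $\{\varphi=y_a\}$ and $\{\varphi=y_b\}$ are null sets.*

*Proof.* Put $z=(\lambda+K)v$. After elimination of $y^{l+1}$ and $q^{l+1}$, system (3.1) is equivalent to $\delta\mu=d-Tz$, and it gives $\varphi^{l+1}=z+\delta\mu$. Hence (3.1)–(3.2) are equivalent to (3.4).

If $(I+B\chi_{\mathcal I})h=f$, then $(T\chi_{\mathcal I}h,\chi_{\mathcal I}h)=(f,\chi_{\mathcal I}h)$. It follows that $\|h\|\le(1+\|B\|\|T^{-1}\|)\|f\|$, and the Fredholm alternative gives invertibility. In particular, $z$ is bounded independently of $\varphi$, so the range of $\mathcal N$ is relatively compact.

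Finally, let $\varphi_n\to\varphi$, where the two coincidence sets of $\varphi$ are null. Then the three indicator functions converge in measure. Subtracting the equations (3.4) shows that $(I+B\chi_{\mathcal I_n})(\mathcal N(\varphi_n)-\mathcal N(\varphi))\to0$, which proves continuity. ∎

A *cycle of length $m$* is an orbit of $\mathcal N$ with least period $m$. We say that the algorithm *fails* if the sequence $\varphi^l=\mathcal N^l(\varphi^0)$ does not converge in $L^2(\Omega)$. In that case the stopping test is never met. Neither the states nor the controls converge, because by (3.3) and (3.4), $\varphi^l$ is a continuous affine function of $y^l$ for $l\ge1$.

## 4. Cycles of length at least three

In this section, $s>N/2$ is a fixed multiple of three, so that $H^s(\Omega)\subset C(\bar\Omega)$. For $\omega\in L^\infty(\Omega)$ and $h\in\mathcal H$ we put

$$M_\omega h=\Pi(\omega h).$$

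Suppose that $\mathcal A_a$ is empty, and write $\chi=\chi_{\mathcal A_b}$. Since $B=T\Pi-\Pi$, equation (3.4) gives

$$M_\chi\varphi'=\Pi(\chi y_b)+d-T\Pi z.\tag{4.1}$$

Without the last two terms, this is the normal equation for the least-squares fit of $y_b$ on $\mathcal A_b$ by an element of $\mathcal H$. We first make these fits cycle and then estimate the two omitted terms.

### 4.1. Auxiliary least-squares problems

Let $\omega$ be bounded below by a positive number and equal to a constant $c$ near $\Gamma$. Then $M_\omega$ is coercive on $\mathcal H$, and $M_\omega-cI$ maps $\mathcal H$ boundedly into every $\mathcal H^r$ by (2.3). Hence $M_\omega$ is an isomorphism of every $\mathcal H^r$.

The first lemma shows that a thin boundary strip can be given full weight without disturbing a fit.

**Lemma 4.1.** *Let $0<\theta<1$, and let $\theta\le\omega\le1$ with $\omega=\theta$ near $\Gamma$. Put $\omega^\tau=\omega+(1-\theta)\chi_{L_\tau}$. Then, for each $h\in\mathcal H^\infty$,*

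$$\|M_{\omega^\tau}^{-1}M_\omega h-h\|_s=O(\tau)\qquad(\tau\to0).$$

*Proof.* Write $M_{\omega^\tau}=M_\omega(I-D)$ with $D=-(1-\theta)M_\omega^{-1}\Pi\chi_{L_\tau}$. By (2.3), $\|D^ih\|_s\le C_i\tau^i\|h\|_{s+i}$. The remainder

$$e=M_{\omega^\tau}^{-1}M_\omega h-\sum_{i=0}^sD^ih$$

satisfies $M_{\omega^\tau}e=M_\omega D^{s+1}h$, which is $O(\tau^{s+1})$ in $H^s(\Omega)$. Since $\omega^\tau\ge\theta$, we obtain $\|e\|=O(\tau^{s+1})$.

Now $e=M_{\omega^\tau}e+\Pi((1-\omega^\tau)e)$, and $1-\omega^\tau$ vanishes on $L_\tau$ for small $\tau$. The first estimate in (2.3) gives $\|e\|_s=O(\tau)$. ∎

From now on, let $m\ge3$ and let $g\in\mathcal H^\infty$ be positive on $\bar\Omega$. Indices are taken modulo $m$. The next lemma constructs a cycle for a relaxed bound in the sense of Young measures. Such a bound takes several values at each point, each with a certain weight.

**Lemma 4.2.** *There are disjoint balls $U_j\Subset\Omega$, functions $g_j,h_j\in\mathcal H^\infty$ with $g_0=g$, nonnegative functions $w_j^\pm\in C_c(U_j)$, and numbers $0<\eta\le\beta$ such that*

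$$\beta\le g_j\le h_j\le g_j+\beta\quad\text{on }\bar\Omega,\tag{4.2}$$

$$h_{j+i}\ge h_{j+i+1}+4\beta\quad\text{on }U_j,\qquad0\le i\le m-2.\tag{4.3}$$

*Moreover, with $t_j^+=\frac12(h_j+h_{j+1})$ and $t_j^-=h_{j+2}+\eta$,*

$$\Pi\big[h_{j+1}+w_j^+(h_{j+1}-t_j^+)+w_j^-(h_{j+1}-t_j^-)+w_{j-1}^-(h_{j+1}-t_{j-1}^-)\big]=0.\tag{4.4}$$

*Proof.* Choose distinct points $x_0,\dots,x_{m-1}\in\Omega$. The evaluations at these points are linearly independent on $\mathcal H^\infty$. To see this, take $\nu$ in (2.2) such that the numbers $\nu\cdot x_j$ are distinct, and let $n\to\infty$. Hence there are $p_j\in\mathcal H^\infty$ with $p_{j+i}(x_j)=-i$ for $0\le i\le m-1$.

Put $g_j=g+\kappa(p_j-p_0)$, with $\kappa>0$ so small that all $g_j$ are positive on $\bar\Omega$. For small balls $U_j$ around $x_j$ and small $\beta>0$, we have $g_j\ge\beta$ and

$$g_{j+i}\ge g_{j+i+1}+5\beta\quad\text{on }U_j,\qquad 0\le i\le m-2.$$

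Apply Lemma 2.1(iv) to $(1+\kappa')g_{j+1}$ with small $\kappa'>0$. This yields $f_j\in C_c^\infty(U_j)$ with

$$g_{j+1}<\Pi f_j<g_{j+1}+\beta\quad\text{on }\bar\Omega.\tag{4.5}$$

Let $f_j^\pm\ge0$ be the positive and negative parts of $f_j$.

Let $X$ be the closed set of all $(h_j)\in C(\bar\Omega)^m$ satisfying (4.2). Every element of $X$ satisfies (4.3). For $(h_j)\in X$ and $0<\eta\le\beta$, define on $U_j$

$$w_j^+=\frac{2f_j^+}{h_j-h_{j+1}},\qquad w_j^-=\frac{f_j^-}{h_{j+1}-h_{j+2}-\eta},$$

and extend these functions by zero. Because $m\ge3$, both denominators are at least $3\beta$. With these weights, the bracket in (4.4) equals $h_{j+1}-f_j-\eta w_{j-1}^-$. It therefore suffices to solve

$$h_{j+1}=\Pi f_j+\eta\,\Pi w_{j-1}^-,\qquad j=0,\dots,m-1.$$

By (2.3), the map $(h_j)\mapsto(\Pi w_j^-)$ is bounded and Lipschitz on $X$ in the maximum norm, uniformly in $\eta$. In view of (4.5), the right-hand side defines a contraction of $X$ into itself for small $\eta$. The components of its fixed point lie in $\mathcal H^\infty$, again by (2.3). ∎

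### 4.2. Construction of a smooth bound

Define the closed convex sets

$$\mathcal B_j=\{\varphi\in L^2(\Omega):\ g_j-\eta/2\le\varphi\le h_j+\eta/2\ \text{ a.e.}\}.$$

The set $\mathcal B_j$ contains the $L^\infty$-balls of radius $\eta/2$ around $g_j$ and $h_j$. On $U_j$, each element of $\mathcal B_j$ exceeds each element of $\mathcal B_i$, $i\neq j$, by at least $2\beta$. Thus the sets have positive mutual distances in $L^2(\Omega)$.

**Lemma 4.3.** *There are $\tau>0$, $C>0$ and a nonnegative $\psi\in C_c^\infty(\Omega)$ with the following properties. Let $\varphi\in\mathcal B_j$, and let $\chi$ be the indicator function of $\{\varphi>\psi\}$. Then $\chi=1$ on $L_\tau$, the operator $M_\chi$ has an inverse of norm at most $C$ on $\mathcal H^s$, and*

$$\|M_\chi^{-1}\Pi(\chi\psi)-h_{j+1}\|_\infty\le\eta/8.\tag{4.6}$$

*If in addition $\varphi\in\mathcal H$, then $\{\varphi=\psi\}$ is a null set.*

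*Proof.* Choose $\theta\in(0,1)$ with $\theta(1+w_j^++w_j^-)\le1$ for all $j$, and put

$$\omega_j=\theta(1+w_j^++w_j^-+w_{j-1}^-),\qquad a_j=\theta(w_j^+t_j^++w_j^-t_j^-+w_{j-1}^-t_{j-1}^-).$$

Since the balls are disjoint, $\theta\le\omega_j\le1$. Equation (4.4) reads $M_{\omega_j}h_{j+1}=\Pi a_j$. By Lemma 4.1, we can fix $\tau$ such that all $U_j$ lie in $\Omega_\tau$ and

$$\|M_{\omega_j^\tau}^{-1}\Pi a_j-h_{j+1}\|_\infty\le\eta/16\qquad\text{for all }j.\tag{4.7}$$

*The relaxed bound.* We assign the following levels and weights:

- the level $0$ has weight $1$ on $L_\tau$ and weight $\theta$ on $\Omega_\tau$;
- on $U_i$, the levels $t_i^\pm$ have the weights $\theta w_i^\pm$;
- on $\Omega_\tau$, the constant level $t^\infty=\eta+\max_i\|h_i\|_\infty$ has the remaining weight, so that the weights sum to one.

All levels lie in $[0,t^\infty]$. Fix $j$. By (4.2) and (4.3), the levels $0,t_j^+,t_j^-,t_{j-1}^-$ are at most $g_j-\beta$ on the sets where they are assigned. All other levels are at least $h_j+\eta$ on their respective sets. Every $\varphi\in\mathcal B_j$ therefore lies above exactly the first four levels, and has distance at least $\eta/2$ from all levels. These four levels have total weight $\omega_j^\tau$ and weighted sum $a_j$.

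*Approximation by functions.* Divide each $U_i$, and the rest of $\Omega_\tau$, into cells of diameter at most $1/n$. Split each cell into measurable pieces, one for each level, whose measures are the integrals of the weights over the cell. Let $\tilde\psi_n$ equal the corresponding level on each piece, and let $\tilde\psi_n=0$ on $L_\tau$. The indicator of the union of the pieces of one level then converges weakly-$*$ to the weight of that level.

Choose $\hat\psi_n\in C_c^\infty(\Omega_\tau)$ with $0\le\hat\psi_n\le t^\infty$ and $\|\hat\psi_n-\tilde\psi_n\|\to0$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Omega_\tau$, and put

$$\psi_n=\hat\psi_n+\kappa_n\zeta,\qquad0<\kappa_n<\eta/2,\quad\kappa_n\to0.$$

By excluding countably many values of $\kappa_n$, we achieve $A\psi_n=A\hat\psi_n+\kappa_n\ne0$ a.e. in $\Omega_\tau$. On $L_\tau$ we have $\psi_n<\eta/2\le\varphi$ for all $\varphi\in\mathcal B_j$. Together with (2.1), this proves the first and the last assertion for every $\psi_n$.

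*Convergence of the fits.* Let $(\varphi_n)$ be any sequence in $\mathcal B_j$, and let $\chi_n$ be the indicator of $\{\varphi_n>\psi_n\}$. The measure of $\{|\psi_n-\tilde\psi_n|\ge\eta/2\}$ tends to zero. Outside this set, $\chi_n$ selects exactly the four levels found above. Consequently,

$$\chi_n\overset*\rightharpoonup\omega_j^\tau,\qquad\chi_n\psi_n\overset*\rightharpoonup a_j\qquad\text{in }L^\infty(\Omega).$$

The functions $\chi_n\psi_n$ are supported in a fixed compact subset of $\Omega$, so $\Pi(\chi_n\psi_n)\to\Pi a_j$ in $H^s(\Omega)$. Moreover,

$$M_{\chi_n}-M_{\omega_j^\tau}=(\Pi\chi_{\Omega_\tau})\,(\chi_n-\omega_j^\tau)\,(\chi_{\Omega_\tau}\Pi).$$

The outer factors are compact, and the middle factor tends to zero in the weak operator topology. Hence the difference tends to zero in the operator norm of $\mathcal H^s$.

Since $(\varphi_n)$ was arbitrary, both convergences are uniform over $\mathcal B_j$. In view of (4.7), we may take $\psi=\psi_n$ with $n$ large. ∎

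### 4.3. Passage to small regularization parameters

The function $\psi$ depends only on $\Omega$, $m$ and $g$.

**Theorem 4.1.** *Let $m\ge3$, let $g\in\mathcal H^\infty$ be positive on $\bar\Omega$, and let $\psi$ and $\mathcal B_j$ be as above. Let $\alpha>0$, $y_d\in C^\infty(\bar\Omega)$ and $b\in\mathcal H^\infty$, and assume*

$$y_b=b+\psi,\qquad y_a<b\quad\text{on }\bar\Omega.$$

*Then there is $\lambda_0>0$ such that, whenever $\lambda+\lambda^2/\varepsilon\le\lambda_0$,*

$$\|\mathcal N(\varphi)-b-h_{j+1}\|_\infty\le\eta/4\qquad\text{for all } j\text{ and all }\varphi\in b+\mathcal B_j.\tag{4.8}$$

*For these parameters, Algorithm 3.1 has a cycle of length $m$. It fails whenever some iterate satisfies $\|\varphi^l-b-g\|_\infty\le\eta/2$.*

*Proof.* By Lemma 2.1(i), $\|K^{-s/3}h\|$ is an equivalent norm on $\mathcal H^s$, and likewise for $s+3$. On the spectrum of $K$,

$$k\,T(k)=\frac{\delta k^2(k+\alpha)+\lambda^2k}{(\lambda+k)^2}\le\delta(\|K\|+\alpha)+\lambda .$$

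With constants independent of $\lambda$ and $\varepsilon$, we thus have

$$\|Th\|_s\le C(\lambda+\delta)\|h\|_{s+3}\quad(h\in\mathcal H^{s+3}),\qquad\|d\|_s\le C\delta\|y_d\|_s.\tag{4.9}$$

Let $\varphi\in b+\mathcal B_j$ and $\varphi'=\mathcal N(\varphi)$. Since $\varphi>b>y_a$, the set $\mathcal A_a$ is empty. Lemma 4.3 applies to $\mathcal A_b=\{\varphi-b>\psi\}$ and shows that $\mathcal I\subset\Omega_\tau$. As $z=y_b+\chi_{\mathcal I}(\varphi'-y_b)$, estimate (2.3) gives

$$\|\Pi z\|_{s+3}\le C(1+\|\varphi'\|).$$

In particular, $\varphi'=d+\Pi z-T\Pi z$ belongs to $\mathcal H^s$. By (4.1),

$$\varphi'-b-M_\chi^{-1}\Pi(\chi\psi)=M_\chi^{-1}(d-T\Pi z).$$

The $H^s$-norm of the right-hand side is at most $C(\lambda+\delta)(1+\|\varphi'\|)$. For small $\lambda+\delta$, this and (4.6) first bound $\|\varphi'\|$ uniformly and then give (4.8).

Hence $\mathcal N$ maps $b+\mathcal B_j$ into $b+\mathcal B_{j+1}$. These sets have positive mutual distances, so no orbit that enters $b+\mathcal B_0$ converges.

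By Lemmas 3.1 and 4.3, $\mathcal N^m$ is a continuous self-map of $(b+\mathcal B_0)\cap\mathcal H$ with relatively compact range. Schauder's theorem gives a fixed point of $\mathcal N^m$. Its least period is $m$, since its orbit visits $m$ disjoint sets. ∎

**Corollary 4.1.** *Let $m\ge3$.*

*(a) Let $y_a=-1$. There is $y_b\in C^\infty(\bar\Omega)$, arbitrarily small in any prescribed $C^r$-norm, such that $(P)$ has a Slater point and the following holds. For every $\alpha>0$ and $y_d\in C^\infty(\bar\Omega)$, Algorithm 3.1 has a cycle of length $m$ and fails from the standard initialization whenever $\lambda+\lambda^2/\varepsilon$ is small enough.*

*(b) Let $\alpha>0$, $y_d\in C^\infty(\bar\Omega)$ and $y_a<0$, and let $c\ge0$ be a constant. Assume that the unconstrained optimal state $y_*=K(K+\alpha)^{-1}y_d$ exceeds $c$ on $\Gamma$. Then there is $y_b\in C^\infty(\bar\Omega)$ that defines the same admissible set of $(P)$ as the upper bound $c$, and for which the following holds. Algorithm 3.1 has a cycle of length $m$ and fails from the standard initialization whenever $\lambda+\varepsilon+\lambda^2/\varepsilon$ is small enough.*

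*Proof.* (a) Take $g(x)=e^{\nu\cdot x}$ with $|\nu|=1$. The conclusions of Lemma 4.3 persist if $g_j,h_j,\beta,\eta$ and $\psi$ are multiplied by a common positive factor. We may therefore assume that $g<1$ and that $g$ and $\psi$ are small in $C^r$. Apply Theorem 4.1 with $b=-g$, for which $\varphi^0=0=b+g$. For small $\kappa>0$, the state $-(1+\kappa)g$ lies strictly between the bounds.

(b) Let $b\in\mathcal H^\infty$ equal $c$ on $\Gamma$. The maximum principle gives $0\le b\le c$ and $g:=y_*-b>0$ on $\bar\Omega$. Put $y_b=b+\psi$. For a state $y$, each of the inequalities $y\le c$ and $y\le y_b$ is equivalent to $y|_\Gamma\le c$, again by the maximum principle.

Since $y_a<0\le y_b$, both active sets of $\varphi^0=0$ are empty. Hence

$$\varphi^1=T^{-1}d=K(\lambda+K)(K^2+\alpha K+\varepsilon)^{-1}y_d .$$

For $k\ge0$,

$$\left|\frac{k(\lambda+k)}{k^2+\alpha k+\varepsilon}-\frac k{k+\alpha}\right|=\frac{k\,|\lambda(k+\alpha)-\varepsilon|}{(k^2+\alpha k+\varepsilon)(k+\alpha)}\le\frac\lambda\alpha+\frac\varepsilon{\alpha^2}.$$

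Thus $\|\varphi^1-b-g\|_s\le C(\lambda+\varepsilon)$, and Theorem 4.1 applies. ∎

Both parts cover every rule (1.1) for all small $\lambda$. The lower bound is never active along these orbits, so it may be dropped.

**Remark 4.1.** The failure survives approximation of the state equation. Let $N\le5$, so that $K$ maps $L^2(\Omega)$ into $L^\infty(\Omega)$, and fix parameters as in Theorem 4.1. Replace $K$ by self-adjoint positive semidefinite operators $K_n$ that converge to $K$ in $\mathcal L(L^2,L^\infty)$.

Both $B$ and the map $y_d\mapsto d$ have the form $KF(K)$, where $F$ is rational without poles in $[0,\infty)$. Their approximations therefore converge in the same norm. By (3.4) and the uniform bound in Lemma 3.1, the Newton maps converge uniformly in $\varphi$, first in $L^2$ and then in $L^\infty$. By (4.8), they still map $b+\mathcal B_j$ into $b+\mathcal B_{j+1}$ for large $n$. This argument does not cover the nodal active sets used in [16].

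## 5. Cycles of length two

### 5.1. The exact threshold

We first characterize the parameters for which a cycle of length two is possible.

**Theorem 5.1.** *Fix $\alpha,\lambda,\varepsilon>0$. Algorithm 3.1 has a cycle of length two for some data if and only if some eigenvalue $k>0$ of $K$ satisfies*

$$\frac{\alpha\lambda}\varepsilon>4+\Big(2-\frac{\lambda^2}\varepsilon\Big)\frac k\lambda+\frac\lambda k.\tag{5.1}$$

*In that case, the data can be chosen smooth, with a Slater point, and such that the algorithm fails from the standard initialization. In every cycle of length two, a set of positive measure alternates between $\mathcal A_a$ and $\mathcal A_b$.*

*Proof.* By (3.3), inequality (5.1) is equivalent to $B(k)>1$.

*Necessity.* Let $\{\varphi_1,\varphi_2\}$ be a cycle of length two, and put $f=\varphi_1-\varphi_2\ne0$. Write $\varphi_i=d-Bz_i$ as in (3.4). Then $z_1-z_2=\vartheta f$ with a measurable function $\vartheta$, according to four cases:

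- Where both $\varphi_i$ lie in $[y_a,y_b]$, we take $\vartheta=1$.
- Where both violate the same bound, we take $\vartheta=0$.
- Where exactly one violates a bound, $0<\vartheta\le1$. For example, $\varphi_1>y_b\ge\varphi_2\ge y_a$ gives $z_1-z_2=\varphi_1-y_b$.
- On the set $Z$ where they violate opposite bounds, $\vartheta=-(y_b-y_a)/|f|\in(-1,0)$.

We have $f=-B(\vartheta f)$. If $Z$ were null, then

$$(T(\vartheta f),\vartheta f)=\int_\Omega(\vartheta^2-\vartheta)f^2\,dx\le0,$$

which would give $\vartheta f=0$ and hence $f=0$. So $Z$ has positive measure, and $\|\vartheta f\|<\|f\|=\|B(\vartheta f)\|$. Therefore $\|B\|>1$. Since $B$ is compact and $I+B$ is coercive, $B$ has an eigenvalue greater than one.

*Sufficiency.* Let $Ke=ke$, $\|e\|=1$ and $\beta=B(k)>1$. Then $e\in\mathcal H^\infty$ and $e\ne0$ a.e. We first consider the data

$$y_d=0,\qquad y_b=-y_a=r:=(e^2+\eta^2)^{1/2},$$

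for which $\mathcal N$ is odd. Let $0<\eta\le R<1$ and $\|\varphi-\beta e\|\le R$. By (3.4),

$$(I+B\chi_{\mathcal I})(\mathcal N(\varphi)+\beta e)=-BF,\qquad F=(1-\chi_{\mathcal I})\,r\operatorname{sgn}\varphi-e-\beta\chi_{\mathcal I}e.$$

Put $D=\{\varphi\operatorname{sgn}e\le r\}$. Outside $D$ we have $|F|=r-|e|\le\eta$. On $D$,

$$(\beta-1)|e|\le|\varphi-\beta e|+\eta,\qquad|F|\le(\beta+1)|e|+\eta .$$

Hence $\|\chi_De\|\le CR$, and Lemma 3.1 gives

$$\|\mathcal N(\varphi)+\beta e\|\le CR\,\|B\chi_D\|+C\eta,$$

with $C$ independent of $R$, $\eta$ and $\varphi$.

Since $e\ne0$ a.e., the measure of $D$ tends to zero as $R\to0$, uniformly in $\varphi$ and $\eta$. So does $\|B\chi_D\|$, because $B$ is compact. We fix first $R$ and then $\eta$ so small that $-\mathcal N$ maps the closed ball of radius $R$ around $\beta e$ into itself. Orbits starting in this ball alternate between it and its negative, and so they do not converge.

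A computation gives $Ar=\eta^2r^{-3}(e^2+\eta^2-|\nabla e|^2)$. By excluding countably many $\eta$, we may assume $Ar\ne0$ a.e. Then $\mathcal N$ is continuous on $\mathcal H$ by (2.1). Schauder's theorem provides $\varphi\ne0$ with $\mathcal N(\varphi)=-\varphi$, which is a cycle of length two.

Finally, let $h=-\beta e$. Replacing $(y_a,y_b,d)$ by $(y_a+h,y_b+h,Th)$ translates all orbits by $h$. The value $d=Th$ is obtained by taking for $y_d$ a suitable multiple of $e$. After the translation, $\varphi^0=0$ is the center of the ball, and the state $h$ lies strictly between the bounds. ∎

The nonzero eigenvalues $k_1\ge k_2\ge\dots$ of $K$ are those of $S^\star S$. By the calculus of [6], $S^\star S$ is a classical elliptic pseudodifferential operator on $\Gamma$ of order $-3$, with principal symbol $\frac12|\xi|^{-3}$. It is positive and injective. Weyl's law for its inverse [15, §15] states that $k_j\sim c\,j^{-3/(N-1)}$ with some $c>0$. We only use the consequences $k_j\to0$ and $k_{j+1}/k_j\to1$.

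**Corollary 5.1.** *Let $\varepsilon=\varepsilon(\lambda)$ satisfy $\lambda^2/\varepsilon\to0$ as $\lambda\to0$, and put*

$$\sigma_*=\frac{\alpha}{4+2\sqrt2}.$$

*If $\liminf\varepsilon/\lambda>\sigma_*$, then for all small $\lambda$ no data admit a cycle of length two. If $\limsup\varepsilon/\lambda<\sigma_*$, then for each small $\lambda$ some smooth data admit one.*

*Proof.* For $\delta<2$, the right-hand side of (5.1) is at least $4+2\sqrt{2-\delta}$, which tends to $4+2\sqrt2$. On the other hand, we can choose eigenvalues $k=k(\lambda)$ with $k/\lambda\to1/\sqrt2$. For these, the right-hand side tends to $4+2\sqrt2$. ∎

For the values $\alpha=10^{-2}$ and $\varepsilon=\lambda^{3/2}$ of [16], the ratio $\varepsilon/\lambda$ falls below $\sigma_*$ at $\lambda\approx2\cdot10^{-6}$. This is inside the range tested there. Those tests have only an upper bound, so the last assertion of Theorem 5.1 gives no reason to expect such cycles in them.

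**Remark 5.1.** Suppose that the constraints of $(P)$ are instead treated by the Moreau–Yosida penalty with weight $1/\delta$, as in [11]. The Newton step for the state then has the form (3.4), with

$$B=-K\big(K+\delta(K+\alpha)\big)^{-1},\qquad T=I+B,\qquad d=-\delta By_d .$$

The estimates (4.9) hold with $\lambda=0$, so Theorem 4.1 and its proof carry over for small $\delta$. However, $\|B\|<1$, and the necessity proof above excludes cycles of length two for all data and all $\delta$.

### 5.2. Constant bounds

For $\sigma_1>0$ in (1.1), the data need not be adapted to the parameters. Consider

$$y_d=0,\qquad y_a=-1,\qquad y_b=1,\tag{5.2}$$

for which $(P)$ and $(P_\lambda)$ have the solution zero. Define

$$W(t)=\max\{-t^2/2,\ |t|-3/2\},\qquad W_0(t)=|t|-2\min\{|t|,1\}.$$

Both functions have Lipschitz constant one, and $W(t)+t^2/2$ is convex and nonnegative. We have $W'(t)=-t$ for $|t|<1$ and $W'(t)=\operatorname{sgn}t$ for $|t|>1$. For $\varphi\in\mathcal H$, the set $\{|\varphi|=1\}$ is null by (2.1), and (3.4) shows that

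$$\mathcal N(\varphi)=-\varphi\quad\Longleftrightarrow\quad\varphi=BW'(\varphi).\tag{5.3}$$

Since $\mathcal N$ is odd, each nonzero solution gives a cycle of length two.

We solve (5.3) by a saddle point reduction in the spirit of Amann [1]. Let $X_+$ and $X_-$ be the closed spans of the eigenfunctions of $B$ with positive and negative eigenvalues, respectively.

**Lemma 5.1.** *If some $\xi\in X_+$ satisfies*

$$\int_\Omega W_0(|B|^{1/2}\xi)\,dx>\frac12\|\xi\|^2,\tag{5.4}$$

*then (5.3) has a nonzero solution.*

*Proof.* On $X_+\times X_-$ define

$$J(\xi_+,\xi_-)=\int_\Omega W(\varphi)\,dx-\frac12\|\xi_+\|^2+\frac12\|\xi_-\|^2,\qquad\varphi=|B|^{1/2}(\xi_++\xi_-)\in\mathcal H .$$

Because $\{|\varphi|=1\}$ is always null, dominated convergence shows that $J$ is of class $C^1$. The restriction of $|B|$ to $X_-$ has norm less than one, since $I+B$ is coercive. Hence $J$ is strongly convex in $\xi_-$, uniformly in $\xi_+$. Its minimizer $\xi_-(\xi_+)$ is therefore unique and depends continuously on $\xi_+$. Put $\Phi(\xi_+)=\min J(\xi_+,\cdot)$.

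Each $J(\cdot,\xi_-)$ is weakly sequentially upper semicontinuous, because $B$ is compact. The same is then true of $\Phi$. Also $\Phi(\xi_+)\le J(\xi_+,0)\to-\infty$ as $\|\xi_+\|\to\infty$. Thus $\Phi$ has a maximizer $\bar\xi_+$.

For $e\in X_+$ and $t>0$, put $\xi^t_-=\xi_-(\bar\xi_++te)$. Then

$$J(\bar\xi_++te,\xi^t_-)\le\Phi(\bar\xi_+)\le J(\bar\xi_+,\xi^t_-).$$

We subtract the outer terms, divide by $t$ and let $t\to0$. Since $e$ is arbitrary, $(\bar\xi_+,\bar\xi_-)$ with $\bar\xi_-=\xi_-(\bar\xi_+)$ is a critical point of $J$. This means $\bar\xi_+-\bar\xi_-=|B|^{1/2}W'(\varphi)$, which implies $\varphi=BW'(\varphi)$.

It remains to show that $\varphi\ne0$. For real $t$ and $r$, the inequality $W(\cdot)\ge|\cdot|-3/2$ gives $W(t+r)+r^2/2\ge|t|-2$. The Lipschitz bound gives $W(t+r)+r^2/2\ge-|t|$. Together,

$$W(t+r)+r^2/2\ge W_0(t).$$

Since $\|\xi_-\|\ge\||B|^{1/2}\xi_-\|$, assumption (5.4) yields $\Phi(\xi)>0\ge\Phi(0)$. So $\bar\xi_+\ne0$, and hence $\varphi\ne0$. ∎

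**Theorem 5.2.** *Let $\alpha,\sigma_0,\sigma_1>0$, and let the data be given by (5.2). For all sufficiently small $\lambda$ and all $0<\varepsilon\le\sigma_0\lambda^{1+\sigma_1}$, Algorithm 3.1 has a cycle of length two.*

*For these parameters and the exact initial state $y^0=0$, the radius of convergence with respect to $q^0\in L^\infty(\Omega)$ is exactly $\varepsilon/\lambda$. That is, the first step gives the solution if $\|q^0\|_\infty\le\varepsilon/\lambda$, while for each $\kappa>1$ the algorithm fails for some $q^0$ with $\|q^0\|_\infty\le\kappa\varepsilon/\lambda$.*

*Proof.* We verify (5.4) with a function concentrated near one boundary point. All constants are independent of $\lambda$ and $\varepsilon$.

Let $x_0$ maximize $|x|$ on $\bar\Omega$, and put

$$\nu=x_0/|x_0|,\qquad n=\lambda^{-1/3},\qquad E(x)=E_n(x-x_0),\qquad V=n^{-(N+1)/2}.$$

The domain lies between two balls tangent to $\Gamma$ at $x_0$, and $|E(x)|=e^{-n\nu\cdot(x_0-x)}$. Hence $\int_\Omega|E|^p\,dx$ lies between two positive multiples of $V$ for $p=\frac12,1,2$.

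Let $f\in\mathcal H^\infty$ be the real or the imaginary part of $E$, chosen so that $\int|f|\ge\frac12\int|E|$. Since $W_0(t)\ge|t|-2|t|^{1/2}$, there is a constant $R$ with

$$\int_\Omega W_0(Rf)\,dx\ge(cR-CR^{1/2})V\ge V.\tag{5.5}$$

Next we locate $f$ in the spectrum of $K$. Lemma 2.1(i) gives

$$\|K^{-1}f\|\le C\|f\|_3\le C\lambda^{-1}V^{1/2}.\tag{5.6}$$

Let $j\in\mathbb N$ and $w\in L^2(\Omega)$. By Lemma 2.1(ii), there is $F\in H_0^{3j}(\Omega)$ with $\Pi F=K^jw$ and $\|F\|_{3j}\le C_j\|w\|$. Since $\nu\cdot\nabla f=nf$, integration by parts gives

$$|(K^jf,w)|=|(f,F)|=n^{-3j}\,|(f,(\nu\cdot\nabla)^{3j}F)|.$$

Therefore

$$\|K^jf\|\le C_j\lambda^jV^{1/2}.\tag{5.7}$$

We have $\rho\ge(\alpha/\sigma_0)\lambda^{-\sigma_1}$, so we may assume $\rho\ge8$. Let $f_+$ be the spectral component of $f$ belonging to the eigenvalues $0<k\le\rho\lambda/2$ of $K$. By (5.7),

$$\|f-f_+\|\le\Big(\frac2{\rho\lambda}\Big)^j\|K^jf\|\le C_j\rho^{-j}.$$

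As $V$ is a fixed power of $\lambda$, we can choose $j$ so that the right-hand side is $o(V)$.

For $0<k\le\rho\lambda/2$, formula (3.3) gives $B(k)\ge\frac\rho4\lambda k(\lambda+k)^{-2}$. By (5.6) and (5.7), the element $\xi=R|B|^{-1/2}f_+$ of $X_+$ is thus well defined, and

$$\|\xi\|^2\le\frac{4R^2}\rho\Big(\lambda(K^{-1}f,f)+2\|f\|^2+\lambda^{-1}(Kf,f)\Big)\le\frac{CV}\rho=o(V).$$

On the other hand, (5.5) and the Lipschitz continuity of $W_0$ give $\int_\Omega W_0(Rf_+)\,dx\ge V-o(V)$. Hence (5.4) holds for small $\lambda$, and Lemma 5.1 provides a cycle $\{\varphi,-\varphi\}$.

Finally, let $y^0=0$. If $\|q^0\|_\infty\le\varepsilon/\lambda$, then both active sets are empty, and the first step returns $v=0$. For $\kappa>1$, take

$$q^0=-\frac\varepsilon\lambda\max\{-\kappa,\min\{\kappa,\varphi\}\}.$$

Then $\varphi^0$ has the same active sets as $\varphi$, and $\varphi^l=(-1)^l\varphi$ for all $l\ge1$. ∎
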